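# GLOBALLY OPTIMAL REDUCED-RANK PROJECTION FOR GAUSSIAN CLUSTERS WITH TWO COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each M-step for a reduced-rank Gaussian mixture asks for the best rank-$r$ projection of several Gaussian clusters. When both the means and the covariance matrices differ, this nonconvex problem is usually handled by local search or by a surrogate criterion. In this paper, it is solved globally for every rank, provided that the clusters share two positive definite covariance matrices, the data are sphered, and no sparsity penalty is used. The smallest loss of log-likelihood is a sum over eigenvalues of an explicit bordered matrix, minimized over its corner block, and the eigenvectors give the projection. For two clusters the corner is a single number, and $O(p^2/\epsilon)$ eigenvalue problems give relative accuracy $\epsilon$ in dimension $p$. Exact formulas of the same kind are obtained for the Kullback–Leibler, Bhattacharyya and Chernoff distances between two arbitrary nondegenerate Gaussians, a feature extraction problem that dates from the 1960s. In contrast, approximating the M-step to inverse polynomial accuracy is NP-hard with three covariance matrices, with an unbounded number of clusters, or without sphering.

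*Mathematics subject classification:* 62H30, 90C26, 15A18.

*Key words:* Gaussian mixture model, Reduced-rank model, Heteroscedastic discriminant analysis, Global optimization, Bordered matrix.

## 1. Introduction

Reduced-rank clustering looks for a few linear combinations of the variables that carry the cluster structure. Yang, Wang and Ma [22] model these combinations by a Gaussian mixture with unequal covariance matrices and fit it by an EM algorithm. The hard part is the update of the projection, for which they use a linearized ADMM that aims at a stationary point. Later methods for such problems come with guarantees of stationarity [4, 20]. A stationary point, however, can be arbitrarily far from optimal, as Appendix B shows.

The underlying question is much older: which $r$ linear features best separate given Gaussian populations? With a common covariance matrix, the likelihood is maximized by Fisher's discriminant directions [11]. For two populations with a common mean, the answer is again an eigenvalue problem [6, 12]. For two populations and $r=1$, the optimal direction lies in the one-parameter family of Anderson and Bahadur [1, 16].

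The general two-population problem goes back at least to Tou and Heydorn [21]. Fukunaga [7, Chapter 10] gives suboptimal solutions for the Bhattacharyya distance, and Loog and Duin [15] replace the Chernoff distance by a spectral surrogate. Local iterations are used in [18] for the Chernoff distance, in [5, 13] for the likelihood, and in [10] for the Bayes error. General algorithms for quadratic maps [9] have an exponent proportional to the number of quadratic forms, which here is of order $r^2$. To our knowledge, neither an exact spectral formula nor a global method polynomial in both $p$ and $r$ has been available.

In this paper, both are obtained for clusters that share two positive definite covariance matrices. We border the difference of these matrices by rescaled mean differences and leave the corner block free. The optimization over subspaces then reduces exactly to an optimization over the corner, whose order is less than the number of clusters, whatever $p$ and $r$ are. This solves the unpenalized M-step of [22] for two clusters of sphered data, and the two-population problem for the Kullback–Leibler, Bhattacharyya and Chernoff distances. Two ingredients have precedents. A mean can be absorbed into a covariance matrix of one higher order [3], and a bordered matrix with a free corner is used for the trust-region subproblem [17]. The new step is that a suitable corner removes the constraint created by the extra dimensions, at every rank.

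Section 2 introduces the criterion, the bordered matrix and the algorithm. Section 3 states the optimality results, together with a rank-$r$ version of the Anderson–Bahadur theorem for the Bayes error. Section 4 gives the hardness results, Section 5 a worked example, and Section 6 a summary. The proofs and a counter example for local search are in the appendices.

## 2. Reduced-rank Projection by a Bordered Matrix

### 2.1. The M-step criterion

Let $x_1,\dots,x_n\in\mathbb R^p$ have sample covariance matrix $T$. The reduced-rank model of [22] is
$$B^TX\sim\sum_{k=1}^K\pi_kN_r(\mu_k,\Sigma_k),\qquad B^TB=I_r,\quad 1\le r<p.$$
We divide the clusters into $g$ groups, with a common covariance matrix in each group. The unrestricted model has $g=K$.

Given the posterior weights $\tau_{ik}$ of an E-step, let $\pi_k=n^{-1}\sum_i\tau_{ik}>0$, and let $m_k$ be the weighted mean of cluster $k$. Group $l$ has weight and scatter matrix
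$$\omega_l=\sum_{k\in\text{group }l}\pi_k,\qquad S_l=\frac1{n\omega_l}\sum_{k\in\text{group }l}\sum_{i=1}^n\tau_{ik}(x_i-m_k)(x_i-m_k)^T.$$
The between-cluster scatter $T-\sum_l\omega_lS_l$ is positive semidefinite, of rank at most $K-1$.

Suppose that the data are sphered, so that $T=I_p$. After maximization over $(\pi_k,\mu_k,\Sigma_k)$, the unpenalized M-step objective is a constant plus $n\Lambda(B)/2$, where
$$\Lambda(B)=\log\det(B^TTB)-\sum_{l=1}^g\omega_l\log\det(B^TS_lB).\tag{2.1}$$
For general $T$, the same criterion arises if the remaining coordinates follow a Gaussian linear regression on $B^TX$ that does not depend on the cluster. With known labels and $g=K$, it is the likelihood of Cook and Forzani [5].

The value $\Lambda(B)$ depends only on the span of $B$. Our problem is to find
$$\Lambda_r=\max\{\Lambda(B):B\in\mathbb R^{p\times r},\ \operatorname{rank}B=r\}.\tag{2.2}$$
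We also write $\Lambda_p=\Lambda(I_p)$.

### 2.2. The bordered matrix

Let $g=2$ and $S_1,S_2\succ0$, and write $\alpha=\omega_1$, $\beta=\omega_2=1-\alpha$. Problem (2.2) is invariant under linear changes of coordinates, so we choose coordinates in which $\alpha S_1+\beta S_2=I_p$. Then
$$S_1=I-\beta A,\qquad S_2=I+\alpha A,\qquad T=I+DD^T,$$
where $A=S_2-S_1$ and $D$ is a $p\times q$ matrix with $q\le K-1$. For $K=2$ we take $D=\sqrt{\alpha\beta}\,\delta$ with $\delta=m_2-m_1$.

Define
$$w(x)=(1-\beta x)(1+\alpha x),\qquad f(x)=-\alpha\log(1-\beta x)-\beta\log(1+\alpha x).$$
The polynomial $w$ is positive exactly on $\mathcal I=(-1/\alpha,1/\beta)$, and we set $f=+\infty$ outside $\mathcal I$. Since $f'(x)=\alpha\beta x/w(x)$, the function $f$ decreases to $f(0)=0$ and then increases. If $B^TB=I_r$, then
$$\Lambda(B)=\operatorname{tr}f(B^TAB)+\log\det(I_q+D^TBB^TD).\tag{2.3}$$
Either term alone is maximized by eigenvectors, but the two terms generally prefer different subspaces.

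Put $L=w(A)^{1/2}=(S_1S_2)^{1/2}$. For a symmetric $q\times q$ matrix $\Theta$, define
$$H(\Theta)=\begin{pmatrix}A&V\\V^T&\Theta\end{pmatrix},\qquad V=\frac1{\sqrt{\alpha\beta}}\,LD\,(I_q+D^TD)^{-1/2}.\tag{2.4}$$
For a symmetric matrix $H$ with eigenvalues $\lambda_j$, let $\sigma_d(H)$ be the sum of the $d$ smallest numbers $f(\lambda_j)$.

Each corner $\Theta$ gives a projection as follows. From an orthonormal eigenbasis of $H(\Theta)$, discard the $p+q-r$ vectors with the smallest values of $f(\lambda_j)$. Let $y_1,\dots,y_r\in\mathbb R^p$ be the upper blocks of the remaining vectors. Let $B(\Theta)$ be any $p\times r$ matrix with orthonormal columns such that
$$L^{-1}y_1,\dots,L^{-1}y_r\in\operatorname{span}B(\Theta).\tag{2.5}$$

The motivation is easiest to see for two clusters. Their log-likelihood ratio is a quadratic form in $(x,1)$. If it depends on only $r$ linear features, then completing the square typically makes its rank equal to $r$, at the cost of changing only the constant term. Reduced-rank fitting therefore resembles low-rank approximation of a matrix with one missing entry, and $\Theta$ plays the role of that entry.

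### 2.3. A global algorithm for solving (2.2)

The function $\sigma_{p+q-r}(H(\Theta))$ need not be convex. We minimize it by dividing the corners into cells on which it is either nearly constant or too large to matter.

**Algorithm 2.1.** The Bordered Matrix Algorithm

**Require:** $S_1,S_2,T,\alpha$, the rank $r$, and an accuracy $\epsilon\in(0,1)$.

1. Compute $A$, $V$ and $\Lambda_p$. If $\Lambda_p=0$, return any $B$. Otherwise set $\eta=\epsilon\Lambda_p/(p+q)^2$.
2. Choose $m=O((p+q)^2/\epsilon)$ levels $\xi_1<\dots<\xi_m$ in $\mathcal I$, none an eigenvalue of $A$. Require that $\{f\le\Lambda_p\}\subset(\xi_1,\xi_m)$ and that $f$ varies by at most $\eta$ on each $[\xi_i,\xi_{i+1}]$.
3. Set $\Theta_i=\xi_iI_q+V^T(A-\xi_iI)^{-1}V$. Pick a point in each connected component of $\Omega=\{\Theta:\det(\Theta-\Theta_i)\ne0\text{ for all }i\}$.
4. Return $B(\Theta)$ for the chosen point with the smallest $\sigma_{p+q-r}(H(\Theta))$.

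For two clusters, Step 3 only sorts $m$ numbers and picks a point in each of the resulting intervals. Steps 1–3 do not depend on $r$, so the same eigenvalue problems serve all ranks.

## 3. Optimality Theory

The following assumption is in force in this section.

**Assumption 1.** There are two covariance groups, both have positive weight, and $S_1,S_2$ are positive definite.

When $p$ is large relative to $n$, positive definiteness can be enforced by adding the same ridge term to $S_1$, $S_2$ and $T$. No separation, eigenvalue gap or initialization is assumed.

**Theorem 3.1.** *(Exact solution of the M-step) Under Assumption 1, for every $1\le r<p$,*
$$\Lambda_p-\Lambda_r=\inf_{\Theta=\Theta^T}\ \sigma_{p+q-r}\big(H(\Theta)\big).\tag{3.1}$$
*Moreover, $\Lambda_p-\Lambda(B(\Theta))\le\sigma_{p+q-r}(H(\Theta))$ for every $\Theta$. In particular, along any minimizing sequence in (3.1), every limit point of $B(\Theta)$ is a global maximizer of (2.2).*

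Theorem 3.1 replaces $r(p-r)$ unknowns by $q(q+1)/2$, which is one unknown for two clusters. With known labels, $n(\Lambda_p-\Lambda_r)$ is the likelihood ratio statistic for rank $r$, so (3.1) also evaluates that statistic.

In counting operations, we work with real numbers. Arithmetic, roots of polynomials, symmetric eigendecompositions, and evaluation and inversion of the scalar functions involved are treated as exact.

**Theorem 3.2.** *(Global optimality of the algorithm) Under Assumption 1, Algorithm 2.1 returns $B$ with $\Lambda(B)\ge(1-\epsilon)\Lambda_r$. For fixed $K$, it takes $(p/\epsilon)^{O(K^2)}$ operations. For $K=2$, it solves $O(p^2/\epsilon)$ eigenvalue problems of order $p+1$.*

These bounds depend neither on the rank nor on the conditioning of the data.

Next, consider two populations $N_p(m_1,S_1)$ and $N_p(m_2,S_2)$, and let $\phi_1,\phi_2$ be the densities of $B^TX$ under them. For $\alpha=1-\beta\in(0,1)$, define
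$$\mathrm{Ch}(B)=-\log\int\phi_1^{\beta}\phi_2^{\alpha},\qquad \mathrm{KL}(B)=\int\phi_2\log\frac{\phi_2}{\phi_1}.$$
The first is the Chernoff distance, which is the Bhattacharyya distance when $\alpha=1/2$. Let $\mathrm{Ch}_r$ and $\mathrm{KL}_r$ denote the maxima over rank $r$.

**Theorem 3.3.** *(Optimal features for two Gaussians) Let $S_1,S_2\succ0$, let the means be arbitrary, and let $1\le r<p$.*

*(a) In coordinates with $\alpha S_1+\beta S_2=I$,*
$$2(\mathrm{Ch}_p-\mathrm{Ch}_r)=\inf_{\theta\in\mathbb R,\ h>0}\left\{\sigma_{p+1-r}\begin{pmatrix}A&\sqrt h\,L\delta\\\sqrt h\,\delta^TL&\theta\end{pmatrix}+\frac1h-1+\log h\right\}.$$

*(b) In coordinates with $S_1=I$, put $A=S_2-I$ and $L=S_2^{1/2}$. Define $\sigma_d$ using $f_0(x)=x-\log(1+x)$, with $f_0=+\infty$ for $x\le-1$. Then*
$$2(\mathrm{KL}_p-\mathrm{KL}_r)=\inf_{\theta\in\mathbb R}\ \sigma_{p+1-r}\begin{pmatrix}A&L\delta\\\delta^TL&\theta\end{pmatrix}.$$

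*In both cases, twice the loss of the projection (2.5) is at most the expression being minimized. Relative accuracy $\epsilon$ is reached with $O(p^4/\epsilon^2)$ eigenvalue problems in (a), and with $O(p^2/\epsilon)$ in (b).*

Part (a) also gives the optimal projections for the Hellinger distance and for the Rényi divergences of order in $(0,1)$, which are increasing functions of a Chernoff distance.

For the Bayes error we do not obtain a spectral formula, but we can describe an optimal projection.

**Theorem 3.4.** *(Minimum Bayes error) Consider $K$ Gaussian classes with positive priors and means $m_k$, each having one of two positive definite covariance matrices $S_1,S_2$. The smallest Bayes error over projections of rank $r$ is attained by a matrix with at most $r$ columns $b_j$, each satisfying*
$$\big(t_jS_1+(1-t_j)S_2\big)b_j\in\operatorname{span}\{m_k-m_1:k\le K\}\quad\text{for some }t_j\in\mathbb R.$$

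For two classes, $b_j$ is thus proportional to $(t_jS_1+(1-t_j)S_2)^{-1}\delta$ whenever the inverse exists. These are the directions that arise for $r=1$ in [1, 16].

## 4. Computational Hardness

Quadratic optimization over subspaces is NP-hard in general [14], and so is the unbalanced Procrustes problem [19]. The next result shows that the M-step itself becomes hard just outside the setting of Theorem 3.2.

**Theorem 4.1.** *(Hardness) There is an absolute constant $c$ for which it is NP-hard to approximate each of the following values within $p^{-c}$. The input consists of rational matrices with eigenvalues in $[1/4,3]$, the group weights are equal, and $r=p/2$.*

*(a) The value $\Lambda_r$ with $g=K=3$, even when all means are equal.*

*(b) The value $\Lambda_r$ with $g=2$ and unrestricted $K$.*

*(c) The M-step value for $K=2$ without sphering, that is, the maximum of $-\frac12\sum_{l=1}^2\log\det(B^TS_lB)$ subject to $B^TB=I_r$.*

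These values are $O(p)$. Hence, unless P = NP, none can be computed to relative accuracy $\epsilon$ in time polynomial in the input length and $1/\epsilon$. Part (c) gives a computational reason to sphere the data before fitting the model of [22].

## 5. An Example

We check (3.1) in a case that can also be solved directly. Let $p=2$, $r=1$, $\alpha=\beta=1/2$, $A=\operatorname{diag}(1,-1)$ and $\delta=(1,1)^T$. Then $\Lambda_p=\log2$, $f(x)=-\frac12\log(1-x^2/4)$ and $V=(1,1)^T/\sqrt2$.

The characteristic polynomial of $H(\theta)$ is $x^3-\theta x^2-2x+\theta$. If the root $z$ is retained and $u=1/(z^2-1)$, the other two roots satisfy
$$\prod(1-x^2/4)=\frac{9+2u-3u^2}{16}\le\frac7{12}.$$
Equality holds at $z=2$, $\theta=4/3$, where the discarded roots are $(-1\pm\sqrt7)/3\in\mathcal I$. Theorem 3.1 gives $e^{\Lambda_1}=\sqrt{7/3}$, attained at $b\propto(A-2I)^{-1}\delta\propto(3,1)^T$.

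Directly, a unit vector $b$ with $s=2b_1b_2$ has $e^{\Lambda(b)}=(5+s)/(2\sqrt{3+s^2})$. The maximum is $\sqrt{7/3}$ at $s=3/5$, in agreement. Neither Fisher's direction ($s=1$) nor an eigenvector of $A$ ($s=0$) is optimal.

## 6. Summary

For Gaussian clusters with two positive definite covariance matrices, the likelihood-optimal projection of every rank is determined by one family of bordered matrices. For a fixed number of clusters this gives a global M-step to any relative accuracy in polynomially many operations. For two populations it also solves the Kullback–Leibler, Bhattacharyya and Chernoff feature extraction problems.

The results concern the projection step. They do not show that the outer EM iteration reaches the global maximum of the mixture likelihood, and they do not cover the group Lasso penalty. Whether the symmetric Kullback–Leibler divergence or the Bayes error admits a similar formula remains open.

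## Appendix A: Technical Proofs

For any symmetric matrix $H$, write
$$M_1=I-\beta H,\qquad M_2=I+\alpha H,\qquad N=M_1M_2=I+(\alpha-\beta)H-\alpha\beta H^2.$$
These matrices may be indefinite. Call a matrix $G$ *admissible* if $G^TNG\succ0$, and for such $G$ put
$$\ell_H(G)=\beta\log\det(G^TM_1G)+\alpha\log\det(G^TM_2G)-\log\det(G^TNG).$$
Lemma A.1 shows that this is well defined. It depends only on the span of $G$. If the columns of $G$ are orthonormal eigenvectors with eigenvalues $\lambda_j\in\mathcal I$, then $\ell_H(G)=\sum_jf(\lambda_j)$.

For $G\in\mathbb R^{p\times d}$, let $\bar G$ be $G$ with $q$ zero rows appended. For $H=H(\Theta)$, the upper left blocks of $M_1,M_2,N$ are
$$I-\beta A,\qquad I+\alpha A,\qquad w(A)-\alpha\beta VV^T.$$
Hence the admissibility of $\bar G$ and the value $\ell(\bar G):=\ell_{H(\Theta)}(\bar G)$ do not depend on $\Theta$.

Let $[B,F]$ be an orthogonal $p\times p$ matrix. Jacobi's identity gives $\det S=\det(B^TSB)/\det(F^TS^{-1}F)$ for $S\succ0$. Also,
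$$LS_1^{-1}L=S_2,\qquad LS_2^{-1}L=S_1,\qquad LT^{-1}L=w(A)-\alpha\beta VV^T,$$
where the last equality is the Woodbury formula. Applying Jacobi's identity to $T$, $S_1$ and $S_2$, we find that $\bar G$ is admissible for $G=L^{-1}F$, and that
$$\Lambda_p-\Lambda(B)=\ell(\bar G).\tag{A.1}$$

**Lemma A.1.** *If $G$ is admissible, then $G^TM_1G\succ0$, $G^TM_2G\succ0$ and*
$$(G^TNG)^{-1}\succeq\beta(G^TM_1G)^{-1}+\alpha(G^TM_2G)^{-1}.\tag{A.2}$$
*If $G_0$ has independent columns lying in the span of $G$, then $G_0$ is admissible and $\ell_H(G_0)\le\ell_H(G)$.*

*Proof.* The claims are invariant under a change of basis in the span, so let $G^TG=I$ and $J=G^THG$. Since $G^TH^2G\succeq J^2$, we have $w(J)\succeq G^TNG\succ0$. The spectrum of $J$ therefore lies in $\mathcal I$, which gives the two positivity claims. Inverting and using
$$\frac1{w(x)}=\frac\beta{1-\beta x}+\frac\alpha{1+\alpha x}$$
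gives (A.2).

For the last claim, it suffices to treat the removal of the last column of $G$. Let $a_1,a_2,a$ be the last diagonal entries of the inverses of $G^TM_1G$, $G^TM_2G$ and $G^TNG$. By Cramer's rule,
$$\ell_H(G)-\ell_H(G_0)=\log a-\beta\log a_1-\alpha\log a_2.$$
This is nonnegative, because $a\ge\beta a_1+\alpha a_2\ge a_1^\beta a_2^\alpha$. □

**Lemma A.2.** *If $G$ is admissible and has $d$ columns, then $\ell_H(G)\ge\sigma_d(H)$.*

*Proof.* Take $H$ diagonal, and let $g_j^T$ be the rows of $G$. We first remove the eigenvalues outside $\mathcal I$. For $s\in[0,1]$, form $G_s$ by multiplying each row with $\lambda_j\notin\mathcal I$ by $\sqrt s$. These rows have $w(\lambda_j)\le0$, so $G_s^TNG_s\succeq G^TNG$ and $G_s$ is admissible.

Put $X_l=(G_s^TM_lG_s)^{-1}$ and $X=(G_s^TNG_s)^{-1}$. By (A.2),
$$\begin{aligned}\frac{d}{ds}\ell_H(G_s)&=\sum_{\lambda_j\notin\mathcal I}g_j^T\big[\beta(1-\beta\lambda_j)X_1+\alpha(1+\alpha\lambda_j)X_2-w(\lambda_j)X\big]g_j\\&\ge\alpha\beta\sum_{\lambda_j\notin\mathcal I}g_j^T\big[\lambda_j(\beta\lambda_j-1)X_1+\lambda_j(1+\alpha\lambda_j)X_2\big]g_j.\end{aligned}$$
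Both coefficients in the last line are nonnegative outside $\mathcal I$. Thus setting these rows to zero does not increase $\ell_H$. After deleting the corresponding coordinates, we may assume that all eigenvalues lie in $\mathcal I$.

Now apply (A.1) and (2.3) with $A=H$ and $q=0$. They give
$$\ell_H(G)=\operatorname{tr}f(H)-\operatorname{tr}f(B^THB),$$
where $B$ is an orthonormal basis of the orthogonal complement of $N^{1/2}G$. Order the eigenvalues $\lambda_j$ of $H$ and $\rho_j$ of $B^THB$ increasingly. Cauchy's interlacing theorem gives $\lambda_j\le\rho_j\le\lambda_{j+d}$.

Match $\rho_j$ with $\lambda_j$ if $\rho_j<0$, and with $\lambda_{j+d}$ otherwise. The matched indices are distinct, and $f(\rho_j)$ is at most the value of $f$ at its match. Hence $\ell_H(G)$ is at least the sum of $f$ over the $d$ unmatched eigenvalues. □

The next lemma is the main step. It shows that a suitable corner lets us add $q$ dimensions at no cost.

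**Lemma A.3.** *Let $A$ be any symmetric matrix and $V$ any $p\times q$ matrix. If $G\in\mathbb R^{p\times d}$ and $\bar G$ is admissible, then*
$$\inf_\Theta\sigma_{d+q}(H(\Theta))\le\ell(\bar G).$$

*Proof.* Suppose first that $A$ and $Z=G^TA^{-1}w(A)G$ are invertible. Define
$$C=Z^{-1}G^TA^{-1}V,\qquad Y=A^{-1}(GC-V),\qquad U=\begin{pmatrix}Y\\I_q\end{pmatrix},$$
and take the symmetric corner
$$\Theta=-V^TY=V^TA^{-1}V-V^TA^{-1}GZ^{-1}G^TA^{-1}V.$$
For $H=H(\Theta)$, we have $HU=\bar GC$. Consequently,
$$\bar G^TNU=G^TY+(\alpha-\beta)G^TGC-\alpha\beta G^TAGC=ZC-G^TA^{-1}V=0.$$

Let $R=U^TNU$. Expanding one factor $N$ in $U^TN^2U$ and using these two identities gives
$$R=U^TN^2U+\alpha\beta\,C^T(\bar G^TN\bar G)C.$$
So $R\succeq0$. If $z^TRz=0$, then $NUz=0$ and $Cz=0$. The latter gives $HUz=0$, so $Uz=NUz=0$ and $z=0$. Hence $R\succ0$, and $[\bar G,U]$ is admissible.

Since $M_2U=U+\alpha\bar GC$, the matrix $[\bar G,M_2U]$ is obtained from $[\bar G,U]$ by a column operation of determinant one. Its Gram matrix with respect to $M_1$ is block diagonal, because
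$$\bar G^TM_1M_2U=0,\qquad (M_2U)^TM_1(M_2U)=(U+\alpha\bar GC)^TNU=R.$$
The same holds with $M_1$ and $M_2$ exchanged. Passing from $\bar G$ to $[\bar G,U]$ therefore multiplies all three determinants in $\ell_H$ by $\det R$. As $\alpha+\beta=1$, we get $\ell_H([\bar G,U])=\ell(\bar G)$. Lemma A.2 now gives the claim.

In general, replace $A$ by $A+sI$, keeping $G$ and $V$ fixed. The determinant of the resulting $Z$ is a rational function of $s$. It is not identically zero, since $Z/s\to-\alpha\beta G^TG$ as $s\to\infty$. The first case thus applies to all small $s\ne0$, and yields corners $\Theta_s$ with
$$\sigma_{d+q}\big(H(\Theta_s-sI_q)+sI\big)\le\ell(\bar G)+o(1)\qquad(s\to0).$$
The eigenvalues in this sum stay in a compact subset of $\mathcal I$. Subtracting $s$ from each therefore changes the sum by $o(1)$. □

**Lemma A.4.** *Let $A,V$ be as in Lemma A.3, and fix $\Theta$. From an orthonormal eigenbasis of $H(\Theta)$, discard any $d+q$ vectors with eigenvalues in $\mathcal I$. Let $G\in\mathbb R^{p\times d}$ have rank $d$ and be orthogonal to the upper blocks of the other vectors. Then $\bar G$ is admissible, and $\ell(\bar G)$ is at most the sum of $f$ over the discarded eigenvalues.*

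*Proof.* The columns of $\bar G$ are orthogonal to the retained eigenvectors, so they lie in the span of the discarded ones. Apply Lemma A.1. □

**Proof for Theorem 3.1:**

Apply (A.1) to a maximizer $B$, and use Lemma A.3 with $d=p-r$. This shows that the infimum in (3.1) is at most $\Lambda_p-\Lambda_r$.

Conversely, fix $\Theta$ with $\sigma_{p+q-r}(H(\Theta))<\infty$. Complete $B(\Theta)$ to an orthogonal matrix $[B(\Theta),F]$, and put $G=L^{-1}F$. By (2.5), $G^Ty_j=F^TL^{-1}y_j=0$ for all $j$. Lemma A.4 and (A.1) give
$$\Lambda_p-\Lambda_r\le\Lambda_p-\Lambda(B(\Theta))\le\sigma_{p+q-r}(H(\Theta)).$$
The statement about limit points follows from the continuity of $\Lambda$. □

**Proof for Theorem 3.2:**

By (2.3), $\Lambda$ is nonnegative. By (A.1) and Lemma A.1, it does not decrease when the span of $B$ is enlarged. This settles the case $\Lambda_p=0$, so let $\Lambda_p>0$.

The value $\Lambda_p$ is a sum of at most $p+q$ nonnegative terms, one for each eigenvalue of $A$ and one for each singular value of $D$. Each term is at most $\Lambda(b)$ for the corresponding eigenvector or left singular vector $b$. Hence
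$$\Lambda_r\ge\Lambda_p/(p+q).\tag{A.3}$$

We have $\det(H(\Theta)-\xi_iI)=\det(A-\xi_iI)\det(\Theta-\Theta_i)$. So no eigenvalue of $H(\Theta)$ meets a level $\xi_i$ while $\Theta$ stays in one component of $\Omega$. The set $\Omega$ is dense, and $\sigma(\Theta):=\sigma_{p+q-r}(H(\Theta))$ is continuous with values in $[0,\infty]$. Therefore $\inf_\Omega\sigma=\Lambda_p-\Lambda_r<\Lambda_p$.

Take $\Theta\in\Omega$ with $\sigma(\Theta)<\Lambda_p$, and let $\Theta'$ be the chosen point of its component. Each discarded eigenvalue at $\Theta$ lies between two consecutive levels, and the eigenvalue of the same index at $\Theta'$ lies between the same levels. Thus $\sigma(\Theta')\le\sigma(\Theta)+(p+q)\eta$. By Theorem 3.1 and (A.3), the output satisfies
$$\Lambda(B)\ge\Lambda_r-(p+q)\eta\ge(1-\epsilon)\Lambda_r.$$

For Step 3 we use the following result [2, Chapter 13]. Given $m$ polynomials of degree at most $q$ in $\nu$ variables, a point in every connected component of every realizable sign condition can be computed in $(mq)^{O(\nu)}$ operations. Here $\nu=q(q+1)/2$ and $q\le K-1$, which gives the stated bound. For $q=1$ there are at most $m+1$ components. □

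**Proof for Theorem 3.3:**

(a) For $B^TB=I_r$, the Gaussian integral gives
$$2\,\mathrm{Ch}(B)=\operatorname{tr}f(B^TAB)+\alpha\beta\|B^T\delta\|^2.$$
Let $[B,F]$ be orthogonal, $G=L^{-1}F$ and $y=\alpha\beta\|F^T\delta\|^2$. Write $\ell_h$ for $\ell$ with the border $V=\sqrt hL\delta$. By (A.1) with $D=0$,
$$2\,\mathrm{Ch}_p-2\,\mathrm{Ch}(B)=\ell_0(\bar G)+y.$$

With this border, $\bar G^TN\bar G=I-h\alpha\beta F^T\delta\delta^TF$. So $\bar G$ is admissible exactly when $hy<1$, and then $\ell_h(\bar G)=\ell_0(\bar G)-\log(1-hy)$. Put $\psi(h)=1/h-1+\log h$ and $u=1/h-y$. It follows that
$$\ell_h(\bar G)+\psi(h)=2\,\mathrm{Ch}_p-2\,\mathrm{Ch}(B)+(u-1-\log u).$$
The last term is nonnegative, and it vanishes at $h=1/(1+y)$. Lemma A.3, applied to an optimal $B$ and this $h$, shows that the infimum is at most $2(\mathrm{Ch}_p-\mathrm{Ch}_r)$. Lemma A.4 gives the reverse inequality and the claim about (2.5).

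(b) Keep $A$ and $V=S_2^{1/2}\delta$ fixed, and let $\beta\to0$. Put
$$L_\beta=w(A)^{1/2},\qquad e_\beta=\sqrt{\alpha\beta}\,L_\beta^{-1}V,\qquad D_\beta=\frac{e_\beta}{\sqrt{1-\|e_\beta\|^2}}.$$
For small $\beta$, Theorem 3.1 applies to $(A,D_\beta)$, and the border in (2.4) is exactly $V$. We have $L_\beta\to S_2^{1/2}$ and $D_\beta/\sqrt\beta\to\delta$. By (2.3), uniformly over $B^TB=I_r$,
$$\Lambda(B)/\beta\to\operatorname{tr}f_0(B^TAB)+\|B^T\delta\|^2=2\,\mathrm{KL}(B).$$

The functions $f/\beta$ are monotone on each side of $0$, and they converge to $f_0$ locally uniformly on $(-1,\infty)$. Also, $f_0$ tends to infinity at both ends of this interval. Hence $\min(c,f/\beta)\to\min(c,f_0)$ uniformly on $\mathbb R$, for every $c>0$. Dividing (3.1) by $\beta$ and taking limits proves the formula.

For the claim about (2.5), fix $\theta$, the discarded eigenvectors, and an $r$-dimensional space $\mathcal Y$ containing the retained upper blocks. Apply Lemma A.4 and (A.1) to the projection onto $L_\beta^{-1}\mathcal Y$, and take the same limit.

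It remains to count eigenvalue problems. In both cases the full distance is a sum of $p+1$ nonnegative terms, each bounded by the distance along one direction, so (A.3) holds with $q=1$. For (b), the proof of Theorem 3.2 then applies with $f_0$ in place of $f$. For (a), choose $O(p^2/\epsilon)$ levels $h_i$ for $\psi$ in the same way as the levels $\xi_i$ for $f$, both with tolerance $\eta/2$. Use the cells cut out of the half-plane $h>0$ by the lines
$$h=h_i,\qquad\theta=\xi_i+h\,\delta^TL(A-\xi_iI)^{-1}L\delta.$$
There are $O(p^4/\epsilon^2)$ cells, and the same argument applies to them. □

**Proof for Theorem 3.4:**

Translate so that $m_1=0$. The Bayes accuracy is continuous in the span of $B$ and does not decrease when the span is enlarged. Among matrices with at most $r$ independent columns that attain the optimum, choose $B$ with the fewest columns. If it has none, there is nothing to prove.

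Let $u_k$ be the prior of class $k$ times its projected density, and let $R_k$ be the Bayes regions. With these regions held fixed, the accuracy $\sum_k\int_{R_k}u_k$ is a smooth function of the projected means and the two projected covariance matrices. Let $\gamma_k$ and the symmetric matrices $\Gamma_1,\Gamma_2$ be its gradients. This accuracy never exceeds the Bayes accuracy, so it is maximized at $B$. Therefore
$$2S_1B\Gamma_1+2S_2B\Gamma_2+\sum_km_k\gamma_k^T=0.\tag{A.4}$$

We claim that $\Gamma_1+\Gamma_2\prec0$. For a unit vector $v$, the heat equation gives
$$v^T(\Gamma_1+\Gamma_2)v=\frac12\sum_k\int_{R_k}\partial_v^2u_k.$$
On a line parallel to $v$, each $\log u_k$ is quadratic, so $u=\max_ku_k$ has finitely many smooth pieces. The integral of $u''$ over these pieces is minus the sum of the jumps of $u'$. Whenever the maximum passes from one function to a different one, a polynomial of degree at most two changes sign. That zero is simple, so the jump is positive.

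Hence $v^T(\Gamma_1+\Gamma_2)v\le0$. If equality holds, then on almost every such line a single $u_k$ is maximal throughout. Integrating out the direction $v$ would then preserve the Bayes accuracy, contrary to the choice of $B$. This proves the claim.

By simultaneous diagonalization, there are an invertible $Q$ and real numbers $t_j$ with $\Gamma_1=-Q\operatorname{diag}(t_j)Q^T$ and $\Gamma_2=-Q\operatorname{diag}(1-t_j)Q^T$. Multiplying (A.4) on the right by $Q^{-T}$ shows that the columns of $BQ$ have the required form. □

**Proof for Theorem 4.1:**

Maximum cut in simple graphs is NP-hard [8]. Adding isolated vertices shows that maximum bisection is NP-hard too. Take a graph on $p=2r$ vertices, with $p$ large, adjacency matrix $(e_{jk})$ and maximum bisection size $b^*$. Put
$$\eta=\frac1{100p^5},\qquad A=\operatorname{diag}(1,\dots,p),\qquad C=\eta\,\big(e_{jk}|j-k|\big)_{j,k}-A^2.$$
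For $B^TB=I_r$, let $P=BB^T$ and $z_{jk}=|j-k|P_{jk}/\eta$. Using $P_{jj}=\sum_kP_{jk}^2$, we obtain
$$\Phi(B):=\|B^TAB\|_F^2+\operatorname{tr}(B^TCB)=\eta^2\sum_{j<k}(2e_{jk}z_{jk}-z_{jk}^2).$$
We first show that
$$\big|\eta^{-2}\max_B\Phi(B)-b^*\big|\le0.08.\tag{A.5}$$

For the upper bound, we may suppose that $\Phi(B)\ge0$. Then $\sum_{j<k}z_{jk}^2\le2p^2$ by the Cauchy–Schwarz inequality. So the off-diagonal part $E$ of $P$ has $\|E\|_F^2\le4p^2\eta^2$. The identity $P^2=P$ gives
$$P_{jj}(1-P_{jj})=(E^2)_{jj},\qquad(1-P_{jj}-P_{kk})P_{jk}=(E^2)_{jk}\quad(j\ne k).$$
Each diagonal entry is therefore within $8p^2\eta^2$ of $0$ or $1$. Since $\operatorname{tr}P=r$, the entries near $1$ define a bisection.

If $j\ne k$ are on the same side, then $|1-P_{jj}-P_{kk}|\ge1/2$, so $|z_{jk}|\le8p^3\eta$. For pairs on opposite sides, we use $2e_{jk}z_{jk}-z_{jk}^2\le e_{jk}$. Summing gives $\eta^{-2}\Phi(B)\le b^*+8p^5\eta$.

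For the lower bound, write matrices in blocks according to an optimal bisection. Let $X$ have entries $\eta e_{jk}/|j-k|$ across the cut, and let $P$ project onto the span of $\binom{I}{X}$. Its entries are within $\|X\|_2^2\le p^2\eta^2$ of those of
$$\begin{pmatrix}I&X^T\\X&0\end{pmatrix}.$$
So $z_{jk}$ is within $p^3\eta$ of $e_{jk}$ across the cut, and within $p^3\eta$ of $0$ elsewhere. This gives $\eta^{-2}\Phi\ge b^*-2p^5\eta$ and proves (A.5).

Now let $s=p^{-15}$. For (a), take
$$S_{1,2}=\tfrac12\big(I\pm sA-\tfrac23s^2C\big),\qquad S_3=2I+\tfrac23s^2C,\qquad T=\tfrac13(S_1+S_2+S_3)=I.$$
Since $\|A\|_2=p$ and $\|C\|_2\le2p^2$, a second-order expansion of the log-determinants gives, uniformly in $B$,
$$3\Lambda(B)=r\log2+s^2\Phi(B)+O(s^3p^4).$$

For (c), take $S_{1,2}=I\pm sA-\frac12s^2C$. The criterion is then $\frac12s^2\Phi(B)+O(s^3p^4)$.

For (b), use the matrices of (c) with $T=2I$, which adds $r\log2$ to that criterion. The matrix $T-(S_1+S_2)/2$ is positive definite, so it is the between-cluster scatter of $2p$ equally weighted clusters.

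In all cases, the remainder is $o(s^2\eta^2)$, and $s^2\eta^2=10^{-4}p^{-40}$. By (A.5), the optimal value within $p^{-41}$ determines $b^*$ for all large $p$. □

## Appendix B: A Counter Example for Local Search

A strict local maximizer of (2.1) can capture an arbitrarily small fraction of the optimal value, even for two clusters in the plane. Let $r=1$, $\alpha=\beta=1/2$, $A=\operatorname{diag}(a,0)$ with $0<a<2$, and $D=(0,c)^T$ with $c\ne0$. For a unit vector $b$ with $s=b_1^2$,
$$\Lambda(b)=\log\big(1+c^2(1-s)\big)-\tfrac12\log\big(1-a^2s^2/4\big).$$
The derivative at $s=0$ is $-c^2/(1+c^2)<0$. So Fisher's direction $(0,1)^T$ is a strict local maximizer, with value $\log(1+c^2)$. The direction $(1,0)^T$ has value $-\frac12\log(1-a^2/4)$. As $c\to0$ and $a\to2$, the first value tends to zero and the second to infinity.
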